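\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\mathbf{e}}

\title{\LARGE \bf Privacy Signaling Games with Finite Alphabets\\ and Memoryless Vector Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the privacy signaling game of Stavrou, Sar{\i}ta\c{s} and Skoglund. An encoder maximizes the mutual information delivered about a public message $Y$ plus $\rho$ times the decoder's Hamming distortion on a correlated private message $X$. The game was previously analyzed for one pair of bits and symmetric encoders. We allow all encoders, any finite alphabets, and blocks of $n$ i.i.d.\ pairs. When there are as many signals as public blocks, or the signaling rate is any constant above $H(Y)$, we determine the Stackelberg payoff up to $o(1)$. The total distortion is within $o(1)$ of that of blind guessing, and the delivered information is $nH(Y)-\Lambda+o(1)$, where $\Lambda$ is the value of a one-letter minimum-entropy problem and does not depend on $\rho$. For binary $X$ we evaluate $\Lambda$ in closed form in two regimes. For the original single-bit game we give an explicit Stackelberg equilibrium for every prior and every $\rho$. We also find all Nash outcomes for every $n$: they are the maximum-entropy partitions of the public blocks that do not help in guessing any private symbol. As a consequence, with as many signals as public blocks, commitment is worth a number of bits linear in $n$ whenever $Y$ is nonuniform and helps in guessing $X$.
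\end{abstract}

\section{Introduction}

A user who reports data to a service provider usually reports more than intended, because the data are correlated with facts that the user would like to keep secret. If the provider extracts all it can from the report, the design of the report becomes a game. In practice a report covers a long record rather than a single measurement. This paper asks how much of such a record a strategic user withholds, and how the answer depends on whether the user can commit to a reporting rule.

\subsection{Motivational Example}

Suppose that a meter records, for each of $n$ time slots, whether consumption is high or low, and that high consumption suggests that somebody is at home. Adding independent noise to each reading can defeat a slot-by-slot guess of occupancy, but it destroys a fixed fraction of the information. Suppose instead that the readings are independent fair bits, and that the meter tosses one biased coin to decide whether to invert the entire record. With the right bias, the same guess is defeated at a total cost of at most one bit. We show that, among all $n$-bit encoders, this one is optimal up to $o(1)$, and we find what replaces it for other sources.

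\subsection{Literature review}

Signaling without commitment goes back to Crawford and Sobel \cite{CS}, and signaling with commitment to Kamenica and Gentzkow \cite{KG}. Block coding under commitment is studied in \cite{LT}, and the role of randomization for finite sources in \cite{KGY26}. The payoffs in these works are expected utilities, so they do not include the mutual information term considered here. Privacy games are treated in \cite{FN}, with mutual information as the measure of leakage, and in \cite{KGY22}, where a payoff dominant Nash equilibrium of a quadratic Gaussian game is shown to be a Stackelberg equilibrium. Guessing probability is used as a privacy measure, without a game, in \cite{ADAL}.

Our starting point is the game of Stavrou, Sar{\i}ta\c{s} and Skoglund \cite{SSS}. They consider one public bit, one private bit and one transmitted bit, and they restrict the encoder to a symmetric two-parameter family. When the public bit does not help in guessing the private one, they show that revealing it is both a Stackelberg and a Nash strategy. For the remaining priors, their Stackelberg theorem covers sufficiently small and sufficiently large privacy weights, and in the second case it locates the optimal encoder only on the boundary of a region. They single out the extension to random vectors as the main open question.

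Two results from outside game theory bear on that question. In the Shannon cipher system, Schieler and Cuff \cite{SC12,SC14} show that any unboundedly growing number of keys drives the eavesdropper's per-letter distortion to its maximum. Inverting a uniform binary string with a fair coin is their example \cite{SC14}. Rassouli, Rosas and G\"und\"uz \cite[Cor.~1.2]{RRG} construct a signal that is independent of each of $n$ samples from an alphabet $\cY$ and withholds at most $\log(n|\cY|-n+1)$ bits. Their result already gives the Stackelberg payoff of the vector game up to $O(\log n)$. We determine it up to $o(1)$.

\subsection{Contributions}

All sources below are memoryless with finite alphabets, and no symmetry is imposed on the encoder.
\begin{itemize}
\item[(i)] We solve the single-bit Stackelberg game for every prior and every privacy weight (Theorem~\ref{thm:bit}). The symmetry restriction of \cite{SSS} can strictly lower the encoder's payoff.
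\item[(ii)] We find the Stackelberg payoff of the vector game up to $o(1)$, at every fixed positive signaling rate except the rate $H(Y)$ when $Y$ is nonuniform (Theorem~\ref{thm:main}). For binary $X$, the constant term has a closed form at rates of at least $\min\{H(X,Y),2H(Y)\}$, and also when $Y$ is a fair bit and $n$ bits are sent (Theorem~\ref{thm:closed}).
\item[(iii)] We characterize the Nash outcomes for every block length, number of signals and privacy weight (Theorem~\ref{thm:nash}). If $Y$ helps in guessing $X$, their information rate is at most the min-entropy of $Y$ (Theorem~\ref{thm:gap}). Thus the agreement of the two solution concepts found in \cite{SSS} does not extend to vectors.
\end{itemize}

\section{Problem formulation and preliminaries}

Let $(X,Y)$ have law $P$ on a finite set $\cX\times\cY$, where $|\cY|\ge2$ and every $y\in\cY$ has positive probability. We write $p_{\min}$ and $p_{\max}$ for the smallest and largest values of $P_Y$, and $H_\infty\triangleq-\log p_{\max}$ for the min-entropy of $Y$. Logarithms have base two, $h$ is the binary entropy function, $[M]\triangleq\{1,\dots,M\}$, $\cP(\cX)$ is the set of probability mass functions (pmfs) on $\cX$, and $\pt_y$ is the point mass at $y$. Let $\eta(y)\triangleq P_{X|Y=y}$, and let $\eta(\nu)\triangleq\sum_y\nu(y)\eta(y)$ for $\nu\in\cP(\cY)$.

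In the game $G(n,M)$, the encoder observes $n$ i.i.d.\ pairs $(X^n,Y^n)$ with law $P$ and emits a signal $Z\in[M]$ through a stochastic kernel $\kappa$. The decoder applies kernels $\delta$ and $\epsilon$ to $Z$ and obtains $\hat Y\in[M]$ and $\hat X^n\in\cX^n$, respectively. For a fixed $\rho>0$, the encoder and the decoder maximize
\begin{align}
J^e(\kappa,\delta,\epsilon)&=I(Y^n;\hat Y)+\rho\sum_{i=1}^n\Pr\{X_i\ne\hat X_i\},\\
J^d(\kappa,\delta,\epsilon)&=I(Y^n;\hat Y)-\sum_{i=1}^n\Pr\{X_i\ne\hat X_i\}.
\end{align}
Only the size of the alphabet of $\hat Y$ matters. Hence $G(1,2)$ with binary alphabets is the game of \cite{SSS}, and $G(n,|\cY|^n)$ is its direct vector extension.

A triple of kernels is a \emph{Nash equilibrium} if $\kappa$ maximizes $J^e$ given $(\delta,\epsilon)$, and $(\delta,\epsilon)$ maximizes $J^d$ given $\kappa$. In a \emph{Stackelberg equilibrium}, the decoder answers every $\kappa$ with a best response, and the encoder chooses the $\kappa$ for which the resulting $J^e$ is largest.

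Fix a most likely value $x^*$ of $X$. Blind guessing has distortion $D_0\triangleq1-P_X(x^*)$, and guessing from an observation $W$ has distortion $D(X|W)\triangleq1-\E\max_xP(x|W)$. Define
\[
\lambda(q)\triangleq\max_xq(x)-q(x^*),\qquad \cS\triangleq\{q\in\cP(\cX):\lambda(q)=0\}.
\]
The function $\lambda$ is nonnegative, convex and $1$-Lipschitz for $\|\cdot\|_1$. The set $\cS$ is a polytope containing $P_X$, and $D_0-D(X|W)=\E\lambda(P_{X|W})$. The \emph{leakage} of a signal and the \emph{gap} of the source are
\begin{equation}
\ell(Z)\triangleq\sum_{i=1}^n\E\lambda(P_{X_i|Z}),\qquad \Delta\triangleq D_0-D(X|Y).
\end{equation}
Thus $\Delta>0$ exactly when some letter $y$ is \emph{revealing}, meaning that $\eta(y)\notin\cS$.

\section{Main Results}

We first eliminate the decoder from the Stackelberg problem.

\begin{lemma}\label{lem:char}(Characterization)
A decoder is a best response if and only if $I(Y^n;\hat Y)=I(Y^n;Z)$ and its distortion is $nD_0-\ell(Z)$. A Stackelberg equilibrium exists, and it gives the encoder the payoff $nH(Y)+\rho nD_0-L(n,M)$, where
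\begin{equation}\label{eq:L}
L(n,M)\triangleq\min_\kappa\{H(Y^n|Z)+\rho\,\ell(Z)\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:char}.\end{IEEEproof}

If $\Delta=0$ and $M\ge|\cY|^n$, sending $Y^n$ gives $L=0$. The next theorem settles the other case of the single-bit game. As in \cite{SSS}, let $a,b,c,d$ be the probabilities of $(x,y)=(0,0),(0,1),(1,0),(1,1)$, so that $\Delta=\min\{a+b,c+d\}-\min\{a+b,c+d,a+d,b+c\}$.

\begin{thm}\label{thm:bit}(Stackelberg: single bit)
Let $\cX=\cY=\{0,1\}$ and $\Delta>0$. Label the symbols so that $a+b\ge c+d$ and $d>b$. Then $\Delta=d-b$ and
\[
L(1,2)=\min\{\rho\Delta,\,g\},\qquad g\triangleq(p_{\min}+\Delta)\,h\!\left(\frac{\Delta}{p_{\min}+\Delta}\right).
\]
For $\rho\le g/\Delta$, it is optimal to send $Y$. For $\rho\ge g/\Delta$, it is optimal to send $Y$ with one exception: if $b+d\le a+c$, the bit is inverted with probability $\Delta/a$ when $(X,Y)=(0,0)$; otherwise, it is inverted with probability $\Delta/d$ when $(X,Y)=(1,1)$.
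\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:bit}.\end{IEEEproof}

For long blocks, a good signal amounts to a weighted list of candidate sequences, one of which is the true one. The following definition describes a single coordinate of such a list.

\begin{definition}\label{def:decoy}(Decoy scheme)
A \emph{decoy scheme} consists of a random element $W$; finitely or countably many pairs $(X_k,Y_k)$, each with law $P$ and with $Y_k$ a function of $W$; and a random index $K$, independent of all of these, with $\mu_k\triangleq\Pr\{K=k\}>0$. The pairs may be dependent. For $R\ge H(Y)$, let
\begin{equation}\label{eq:Lambda}
\Lambda(R)\triangleq\inf\big\{H(K):\ D(X_K|W)=D_0\ \text{ and }\ I(X_k,Y_k;W)\le R\ \text{ for all }k\big\}.
\end{equation}
\end{definition}

With $q_k\triangleq P_{X_k|W}$, the requirements in Definition~\ref{def:decoy} become
\begin{align}
\E[q_k(x)\one\{Y_k=y\}]&=P(x,y)\quad\text{for all }k,x,y,\tag{A1}\label{A1}\\
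\textstyle\sum_k\mu_kq_k&\in\cS\quad\text{almost surely},\tag{A2}\label{A2}\\
H(X,Y)-\E H(q_k)&\le R\quad\text{for all }k.\tag{A3}\label{A3}
\end{align}
Conversely, any random sequence $(Y_k,q_k)_k$ in $\cY\times\cP(\cX)$ satisfying \eqref{A1}--\eqref{A3} yields a feasible scheme: take $W=(Y_k,q_k)_k$ and draw $X_k$ from $q_k$. We call such a scheme \emph{admissible at rate $R$}.

\begin{lemma}\label{lem:Lambda}(Properties of $\Lambda$)
\begin{itemize}
\item[(i)] For every $R\ge H(Y)$, $\Lambda(R)$ is finite, and $\Lambda(R)=0$ if and only if $\Delta=0$.
\item[(ii)] For every $R>H(Y)$, $\Lambda(R)=\inf\{\Lambda(R'):H(Y)\le R'<R\}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:Lambda}.\end{IEEEproof}

We can now state our main result.

\begin{thm}\label{thm:main}(Stackelberg: vectors)
Fix $P$, $\rho>0$ and $R>0$, let $M_n=\lceil2^{nR}\rceil$, and let $n\to\infty$.
\begin{itemize}
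\item[(i)] If $R>H(Y)$ or $R=\log|\cY|$, the encoder's Stackelberg payoff in $G(n,M_n)$ is
\begin{equation}
nH(Y)+\rho nD_0-\Lambda(R)+o(1).
\end{equation}
Along any sequence of Stackelberg equilibria, $\ell(Z)\to0$ and $I(Y^n;\hat Y)=nH(Y)-\Lambda(R)+o(1)$.
\item[(ii)] If $R<H(Y)$, the payoff is $\log M_n+\rho nD_0-o(1)$.
\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{thm}\label{thm:closed}(Closed forms)
Let $\cX=\{0,1\}$, $\pi\triangleq\Pr\{X=1\}\le\frac12$, and $\beta(y)\triangleq\Pr\{X=1|Y=y\}$.
\begin{itemize}
\item[(i)] For any finite $\cY$ and any $R\ge\min\{H(X,Y),2H(Y)\}$, we have $\Lambda(R)=h(w^*)$, where $w^*$ is the largest $w\in[\frac12,1]$ such that
\begin{equation}\label{eq:w}
w\max_y\beta(y)\le\tfrac12\qquad\text{and}\qquad\E\big(w(1-\beta(Y))-\tfrac12\big)_+\le\tfrac12-\pi.
\end{equation}
In particular, $w^*=1/(2\max_{x,y}P(x|y))$ when $X$ is a fair bit.
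\item[(ii)] Let $Y$ be a fair bit and $\Delta>0$, with labels such that $\beta(0)<\frac12<\beta(1)$. Then
\[
\Lambda(1)=h(\tau),\qquad\tau\triangleq\frac{1/2-\beta(0)}{\beta(1)-\beta(0)}\in[\tfrac12,1).
\]
The encoder that sends $Y^n$ with probability $\tau$, and its bitwise complement otherwise, has $\ell(Z)=0$ and $H(Y^n|Z)=h(\tau)$ for every $n$.
\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:closed}.\end{IEEEproof}

Next we turn to the game without commitment. Let $H_m^*$ be the maximum of $H(f(Y^n))$ over all maps $f:\cY^n\to[m]$, a quantity studied in \cite{CGV}. We call a surjection $f:\cY^n\to[m]$ \emph{balanced} if $H(f(Y^n))=H_m^*$, and \emph{safe} if $\ell(f(Y^n))=0$.

\begin{thm}\label{thm:nash}(Nash)
Let $n$, $M$ and $\rho>0$ be arbitrary.
\begin{itemize}
\item[(i)] In every Nash equilibrium of $G(n,M)$ we have $\ell(Z)=0$. Moreover, there are $m\le M$ and a balanced, safe $f:\cY^n\to[m]$ such that $P_{Y^n|Z}=P_{Y^n|f(Y^n)}$ almost surely. The payoffs are $J^e=H_m^*+\rho nD_0$ and $J^d=H_m^*-nD_0$.
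\item[(ii)] Conversely, every balanced, safe $f:\cY^n\to[m]$ with $m\le M$ is the encoder of a Nash equilibrium.
\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:nash}.\end{IEEEproof}

\begin{thm}\label{thm:gap}(Value of commitment)
Suppose that $\Delta>0$. Let $N_n$ be the largest value of $I(Y^n;\hat Y)$ over the Nash equilibria of $G(n,|\cY|^n)$.
\begin{itemize}
\item[(i)] $N_n<(n-1)H_\infty+\log(1/p_{\min})$. Hence the encoder's Stackelberg payoff exceeds each of its Nash payoffs by at least $n(H(Y)-H_\infty)-O(1)$.
\item[(ii)] Suppose that $x^*$ is the unique mode of $P_X$. Let $E^*>0$ be the minimum of $D_{\rm KL}(\nu\|P_Y)$ over those $\nu$ for which $x^*$ is not the unique mode of $\eta(\nu)$. Then $\liminf_nN_n/n\ge\min\{H_\infty,E^*\}$. In particular, $N_n/n\to H_\infty$ if $E^*\ge H_\infty$.
\item[(iii)] If $Y$ is a fair bit, then $N_n=n-1$. If $X$ is also binary, the encoder's Stackelberg payoff exceeds its best Nash payoff by $1-h(\tau)+o(1)$.
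\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

\begin{remark}(Technical comments)
{\bf (TC1)} The weight $\rho$ is absent from $\Lambda$ because a leak in a fixed fraction of the coordinates costs order $\rho n$, whereas removing it costs a bounded number of bits. {\bf (TC2)} It is absent from the list of Nash partitions for another reason. Against a fixed decoder, the encoder can permute its signals without changing the mutual information, and some permutation profits from any leakage. {\bf (TC3)} The rate $R$ affects $\Lambda$ even above $H(Y)$, because the spare rate lets the signal depend on $X^n$.
\end{remark}

\begin{remark}(Connection to similar work)
The condition on the prior in \cite[Thms.~III.1 and III.2]{SSS} is $\Delta=0$. In the single-bit game, Theorem~\ref{thm:nash} shows that an \emph{informative} Nash equilibrium exists exactly under this condition, with no symmetry assumption. The nonexistence statement in \cite[Thm.~III.2]{SSS} should be read in this sense. Indeed, a signal that is an independent fair coin, together with a constant $\hat Y$ and $\hat X=x^*$, is a symmetric equilibrium for every prior. It is the familiar uninformative equilibrium of \cite{CS}.
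\end{remark}

\section{Numerical Results}

In this section, we evaluate the formulas for two sources. The first is the example of \cite{SSS}, which becomes $(a,b,c,d)=(0.4,0.2,0.1,0.3)$ after both bits are relabeled. Here $Y$ is a fair bit, $\beta(0)=0.2$, $\beta(1)=0.6$ and $\Delta=0.1$. Revealing $Y$ is optimal in the single-bit game exactly for $\rho\le6h(1/6)\approx3.90$. Table~\ref{tab} lists the information withheld for $\rho=20$. Its first row uses the best symmetric encoder, which inverts the bit with probability $1/7$ at both $(0,0)$ and $(1,1)$.

\begin{table}[ht]
\caption{Total information withheld, in bits, for the example of \cite{SSS} with $\rho=20$.}\label{tab}
\centering
\begin{tabular}{|l|c|}\hline
Equilibrium & $H(Y^n|Z)$\\\hline
Stackelberg, single bit, symmetric encoders & $0.468$\\\hline
Stackelberg, single bit, all encoders & $0.6\,h(1/6)\approx0.390$\\\hline
Stackelberg, $n\to\infty$, $R\ge H(X,Y)$ & $h(5/6)\approx0.650$\\\hline
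Stackelberg, $n\to\infty$, $n$ transmitted bits & $h(3/4)\approx0.811$\\\hline
Best Nash, any $n$, $n$ transmitted bits & $1$\\\hline
\end{tabular}
\end{table}

For the second source, we keep $\beta$ and set $\Pr\{Y=1\}=0.1$. Then $H(Y)\approx0.469$, so $2H(Y)<1$ and Theorem~\ref{thm:closed}(i) applies to the $n$-bit game, with $w^*=5/6$. Also $E^*\approx1.718$ exceeds $H_\infty\approx0.152$. A committed encoder delivers $nH(Y)-h(5/6)+o(1)$ bits. The best Nash equilibrium delivers $nH_\infty+o(n)$ bits, which is less than a third as much.

\section{Conclusion and Future Research}

For memoryless sources on finite alphabets, we characterized the Nash outcomes of the privacy signaling game and found the Stackelberg payoff of its vector extension up to $o(1)$. Three questions remain open. We have not treated the rate $R=H(Y)$ for nonuniform $Y$. Outside the regimes of Theorem~\ref{thm:closed}, $\Lambda(R)$ is given by an optimization over a countable index, and we do not know when finitely many decoys suffice. Finally, the bounds of Theorem~\ref{thm:gap}(i)--(ii) do not determine the best Nash rate when $E^*<H_\infty$.

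\appendices

\section{Proof of Lemma~\ref{lem:char}}\label{app:char}

The two terms of $J^d$ are controlled separately by $\delta$ and $\epsilon$. By data processing, $I(Y^n;\hat Y)\le I(Y^n;Z)$, with equality for $\hat Y=Z$. The least distortion is $\sum_iD(X_i|Z)=nD_0-\ell(Z)$, attained by guessing each coordinate optimally. Every best response therefore gives the encoder $nH(Y)-H(Y^n|Z)+\rho(nD_0-\ell(Z))$. This is continuous on the compact set of kernels $\kappa$, so its maximum is attained.

\section{Proof of Theorem~\ref{thm:bit}}\label{app:bit}

With the chosen labels we may take $x^*=0$, and $a-c\ge d-b>0$. Hence $\Delta=(c-a)_++(d-b)_+=d-b$, and $\Delta\le\min\{a-c,d\}$. Write the signals as $0$ and $1$. For an arbitrary encoder, put $u=\Pr\{Y=0,Z=1\}$ and $v=\Pr\{Y=1,Z=0\}$. After exchanging the signals if necessary, $(u,v)$ lies in the triangle
\[
\mathcal{T}=\Big\{u,v\ge0:\ \frac{u}{a+c}+\frac{v}{b+d}\le1\Big\}.
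\]
The leakage satisfies
\[
\ell(Z)\ge\Pr\{X=1,Z=1\}-\Pr\{X=0,Z=1\}\ge(d-v)-(b+u)=\Delta-u-v.
\]
The function $F(u,v)=H(Y|Z)$ is concave, and $F(0,0)=0$. On the hypotenuse of $\mathcal{T}$, the signal is independent of $Y$, so $F$ takes its maximum there. By concavity, $F$ is nondecreasing along rays from the origin within $\mathcal{T}$. The points $(\Delta,0)$ and $(0,\Delta)$ lie in $\mathcal{T}$. At these points $F$ equals $(t+\Delta)h(\Delta/(t+\Delta))$, with $t=b+d$ and $t=a+c$, respectively. This expression increases with $t$, so the smaller of the two values is $g$.

If $u+v\ge\Delta$, we shrink $(u,v)$ to the segment $u+v=\Delta$ and use concavity to get $F(u,v)\ge g$. If $u+v\le\Delta$, the objective in \eqref{eq:L} is at least $F(u,v)+\rho(\Delta-u-v)$. This concave function attains its minimum over that region at $(0,0)$, $(\Delta,0)$ or $(0,\Delta)$. Thus $L(1,2)\ge\min\{\rho\Delta,g\}$.

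Sending $Y$ costs $\rho\Delta$. The two other encoders in the statement have $(u,v)=(\Delta,0)$ and $(u,v)=(0,\Delta)$. For both, the two values of $X$ are equally likely given $Z=1$, and $\Pr\{X=0,Z=0\}-\Pr\{X=1,Z=0\}=a-c-\Delta\ge0$. Their leakage is therefore zero, and the one selected in the statement costs $g$.

\section{Proof of Lemma~\ref{lem:Lambda}}\label{app:Lambda}

We use an auxiliary construction that combines systematic sampling \cite{Madow} with the error feedback used in analog-to-digital conversion (see, e.g., \cite{DDGV}). Let $N=\lceil4/p_{\min}\rceil$, and let $\mu^\circ(j,l)=2^{-j}/N$ for $j\ge1$ and $l\in[N]$. Then $H(\mu^\circ)=2+\log N$.

\emph{Claim.} Let $\nu$ be a random pmf on $\cY$ with $\E\nu=P_Y$ and with all entries at least $p_{\min}/2$. On an extended probability space, there are variables $Y_{j,l}$, each with law $P_Y$, such that $\sum_{j,l}\mu^\circ(j,l)\pt_{Y_{j,l}}=\nu$.

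To prove the claim, consider first a fixed pmf $T$. Cut the circle $\mathbb{R}/\mathbb{Z}$ into half-open arcs of lengths $T(y)$, draw $U$ uniformly, and label each point $U+l/N$, $l\in[N]$, by its arc. Every label has law $T$, and the empirical pmf $\hat T$ of the labels satisfies $\|\hat T-T\|_\infty\le1/N$.

Now set $r_0=0$. For $j\ge1$, apply this procedure with a fresh $U$ to $T_j=\nu+2r_{j-1}$. Call the labels $Y_{j,l}$, and set $r_j=T_j-\hat T_j$. The entries of $r_j$ sum to zero and are at most $p_{\min}/4$ in absolute value, so every $T_j$ is a pmf. Since $\E r_j=0$, we have $\E T_j=P_Y$, and $Y_{j,l}$ has law $P_Y$. Finally,
\[
\sum_{j\ge1}2^{-j}\hat T_j=\nu+\sum_{j\ge1}\big(2^{-(j-1)}r_{j-1}-2^{-j}r_j\big)=\nu,
\]
which proves the claim.

(i) Apply the claim with $\nu=P_Y$, and put $q_{j,l}=\eta(Y_{j,l})$. The sum in \eqref{A2} is $P_X$, and the left side of \eqref{A3} is $H(Y)$. Hence $\Lambda(R)\le2+\log N$. If $\Delta=0$, a single index with $q_1=\eta(Y_1)$ is admissible, so $\Lambda(R)=0$. If $\Delta>0$, let $y$ be revealing and take any admissible scheme. Averaging \eqref{A2} given $Y_k=y$ produces a point $\mu_k\eta(y)+(1-\mu_k)q$ of $\cS$, for some pmf $q$. The Lipschitz property gives $\lambda(\eta(y))\le2(1-\mu_k)$ for every $k$. Therefore $H(K)\ge-\log(1-\lambda(\eta(y))/2)>0$.

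(ii) The function $\Lambda$ is nonincreasing, so one inequality is clear. For the other, take a scheme that is admissible at rate $R$ and has $H(\mu)<\infty$, and let $t\in(0,1)$. Define $\gamma\in(0,1)$ by $\gamma p_{\min}/2=(1-\gamma)t$, and put
\[
\bar\nu=\sum_k\mu_k\pt_{Y_k},\qquad\nu=P_Y+\frac{p_{\min}}2(P_Y-\bar\nu).
\]
This $\nu$ satisfies the hypotheses of the claim. We form a new scheme with two kinds of indices. An old index $k$ has weight $(1-\gamma)\mu_k$ and pair $(Y_k,(1-t)q_k+t\eta(Y_k))$. A new index $(j,l)$ has weight $\gamma\mu^\circ(j,l)$ and pair $(Y_{j,l},\eta(Y_{j,l}))$. Condition \eqref{A1} holds for both kinds. The sum in \eqref{A2} is
\[
(1-\gamma)(1-t)\sum_k\mu_kq_k+(1-\gamma)t\,\eta(\bar\nu)+\gamma\,\eta(\nu)=(1-\gamma)(1-t)\sum_k\mu_kq_k+\big((1-\gamma)t+\gamma\big)P_X,
\]
which lies in $\cS$ by convexity. By concavity of entropy, \eqref{A3} holds at the rate $(1-t)R+tH(Y)<R$. The new index has entropy $h(\gamma)+(1-\gamma)H(\mu)+\gamma H(\mu^\circ)$, which tends to $H(\mu)$ as $t\to0$.

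\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $L_n=L(n,M_n)$. Steps 1--3 show that $L_n\to\Lambda(R)$ in case (i). We use two continuity bounds. First, if two pmfs on a set of size $A$ are within $\theta\le\frac12$ in $\|\cdot\|_1$, their entropies differ by at most $\theta\log(A/\theta)$ \cite[Thm.~17.3.3]{CT}. Second, each term
\[
\E\lambda(P_{X_i|Z})=\sum_z\Big(\max_x\Pr\{X_i=x,Z=z\}-\Pr\{X_i=x^*,Z=z\}\Big)
\]
is $1$-Lipschitz in the joint law. Hence an exponentially small change of the joint law changes both $H(Y^n|Z)$ and $\ell(Z)$ by $o(1)$.

\emph{Step 1: $\liminf_nL_n\ge\Lambda(R)$ for every $R\ge H(Y)$.}
We extract a decoy scheme from the posterior of one well-chosen signal. We may assume that the lower limit $L$ is finite. Pass to a subsequence along which $L_n\to L$, and take optimal encoders. For each $(z,y^n)$ of positive probability, let $s_i(z,y^n)$ be the law of $X_i$ given $(Z,Y^n)=(z,y^n)$. Define
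\begin{align*}
\xi_1(z,y^n)&=\sum_{x,y}\Big|\frac1n\sum_is_i(z,y^n)(x)\one\{y_i=y\}-P(x,y)\Big|,\\
\xi_2(z,y^n)&=\Big(H(X,Y)-R-\frac1n\sum_iH(s_i(z,y^n))\Big)_+,
\end{align*}
and let $\xi=\xi_1+\xi_2$. We first show that $\E\xi(Z,Y^n)\to0$.

The average inside $\xi_1$ is the conditional expectation of the empirical pmf of $(X^n,Y^n)$. Thus $\E\xi_1\to0$ by Jensen's inequality and the law of large numbers. For $\xi_2$, note that $P(x^n|z,y^n)\le P^n(x^n,y^n)/(P(z)P(y^n|z))$. Therefore
\[
\sum_iH(s_i(z,y^n))\ge H(X^n|Z=z,Y^n=y^n)\ge\E\Big[\log\frac1{P^n(X^n,Y^n)}\,\Big|\,z,y^n\Big]-\log\frac1{P(z)}-\log\frac1{P(y^n|z)},
\]
and consequently
\[
\E\xi_2\le\E\Big|\frac1n\log\frac1{P^n(X^n,Y^n)}-H(X,Y)\Big|+\frac1n\E\Big(\log\frac{2^{-nR}}{P(Z)}\Big)_++\frac1nH(Y^n|Z).
\]
The first term tends to zero by the law of large numbers. The second is at most $(2\log e)/n$, because $(\log t)_+\le t\log e$ and $\E[1/P(Z)]\le M_n\le2^{nR+1}$. The third is at most $L_n/n$.

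Choose $\varepsilon_n>0$ with $\E\xi\le\varepsilon_n^2\to0$. Put
\[
\phi(z)=H(Y^n|Z=z)+\rho\sum_i\lambda(P_{X_i|Z=z}),\qquad\bar\xi(z)=\E[\xi(Z,Y^n)|Z=z].
\]
Since $\E[\phi(Z)+\bar\xi(Z)/\varepsilon_n]\le L_n+\varepsilon_n$, there is a signal $z_n$ of positive probability with
\begin{equation}\label{eq:goodz}
\phi(z_n)\le L_n+\varepsilon_n,\qquad\bar\xi(z_n)\le\varepsilon_n(L_n+\varepsilon_n)\to0.
\end{equation}
List the sequences in the support of $P_{Y^n|Z=z_n}$ as $y^{(1)},y^{(2)},\dots$, with probabilities $\mu^n_1\ge\mu^n_2\ge\cdots$, and pad this list of probabilities with zeros. As $\mu_k^n\le1/k$, we have $\sum_{k>j}\mu^n_k\le H(\mu^n)/\log(j+1)$. The entropies $H(\mu^n)\le\phi(z_n)$ are bounded, so these tails are uniformly small. Along a further subsequence, $\mu^n$ thus converges in $\|\cdot\|_1$ to a pmf $\mu$. By Fatou's lemma, $H(\mu)\le L$.

Let $J$ be uniform on $[n]$, and set
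\[
(Y^{[n]}_k,q^{[n]}_k)=\big(y^{(k)}_J,\ s_J(z_n,y^{(k)})\big),
\]
with an arbitrary fixed value when $\mu_k^n=0$. The space $(\cY\times\cP(\cX))^{\mathbb{N}}$ is compact and metrizable. Along a further subsequence, these random sequences therefore converge in law to some $(Y_k,q_k)_k$.

Fix $k$ with $\mu_k>0$. By \eqref{eq:goodz}, $\xi(z_n,y^{(k)})\le\bar\xi(z_n)/\mu^n_k\to0$. The expectations in \eqref{A1} and \eqref{A3} are of continuous functions, so both conditions hold in the limit. Next, $P_{X_i|Z=z_n}=\sum_k\mu^n_ks_i(z_n,y^{(k)})$, which gives
\[
\E\lambda\Big(\sum_k\mu_kq^{[n]}_k\Big)\le\frac{\phi(z_n)}{\rho n}+\|\mu^n-\mu\|_1\to0.
\]
The series $\sum_k\mu_kq_k$ converges uniformly, so it is continuous on the product space. Hence $\E\lambda(\sum_k\mu_kq_k)=0$, which is \eqref{A2}. After discarding the indices with $\mu_k=0$, we have an admissible scheme, and $\Lambda(R)\le H(\mu)\le L$.

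\emph{Step 2: $\limsup_nL_n\le\Lambda(R)$ for $R>H(Y)$.}
By Lemma~\ref{lem:Lambda}(ii), it suffices to show that $\limsup_nL_n\le H(\mu)$ for every scheme that is admissible at some rate $R'<R$. We use the soft-covering method of \cite{Wyner,Cuff}, and we include the estimate because it must be uniform in $k$.

For $z\in[M_n]$ and $i\in[n]$, draw independent copies $(Y_k^{z,i},q_k^{z,i})_k$ of the scheme. For $\sigma=(x^n,y^n)$, define
\[
Q_{z,k}(\sigma)=\prod_{i=1}^nq_k^{z,i}(x_i)\one\{Y_k^{z,i}=y_i\},\qquad Q(z,k,\sigma)=\frac{\mu_k}{M_n}Q_{z,k}(\sigma).
\]
Under $Q$, the block $Y^n$ is a function of $(Z,K)$, so $H(Y^n|Z)\le H(\mu)$. Also, by \eqref{A2}, for almost every codebook all the posteriors $Q_{X_i|Z=z}=\sum_k\mu_kq_k^{z,i}$ lie in $\cS$.

By \eqref{A1}, $\E Q_{z,k}(\sigma)=P^n(\sigma)$. Put $\Gamma=2^{n(R+R')/2}$, and split $Q_{z,k}(\sigma)$ into two parts according to whether $Q_{z,k}(\sigma)\le\Gamma P^n(\sigma)$ or not. The average over $z$ of the first part has variance at most $\Gamma P^n(\sigma)^2/M_n$. The mean absolute deviation of the average of the second part is at most twice its mean. Summing over $\sigma$ gives
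\begin{equation}\label{eq:cover}
\E\Big\|\frac1{M_n}\sum_zQ_{z,k}-P^n\Big\|_1\le\sqrt{\Gamma/M_n}+2\Pr\Big\{\sum_{i=1}^n\iota_i>\frac{n(R+R')}2\Big\},
\end{equation}
where the $\iota_i$ are independent copies of $\iota=\log\big(q_k(X_k)/P(X_k,Y_k)\big)$.

By \eqref{A3}, $\E\iota\le R'$. The variable $\iota$ is bounded above by a constant that depends only on $P$. Moreover $\E2^{-\iota}\le1$, so $\Pr\{\iota<-t\}\le2^{-t}$ and $\E\max\{\iota,-t\}\le R'+2^{-t}\log e$. Choose $t$ with $2^{-t}\log e\le(R-R')/4$. Hoeffding's inequality \cite{Hoeffding}, applied to $\max\{\iota_i,-t\}$, shows that \eqref{eq:cover} is exponentially small in $n$, uniformly in $k$.

After averaging over $k$, we can fix a codebook for which all the above posteriors lie in $\cS$ and $\theta_n=\|Q_{X^nY^n}-P^n\|_1$ is exponentially small. Use the encoder $\kappa(z|\sigma)=Q(z|\sigma)$, defined arbitrarily where $Q(\sigma)=0$. The resulting law of $(X^n,Y^n,Z)$ is at distance $\theta_n$ from its law under $Q$. The continuity bounds give $L_n\le H(\mu)+o(1)$.

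\emph{Step 3: $R=\log|\cY|$.}
If $Y$ is nonuniform, Step 2 applies. Otherwise $R=H(Y)$ and there is no spare rate, so we use the vertex reduction of \cite{RRG} instead. Take a scheme that is admissible at rate $H(Y)$. Condition \eqref{A3} reads $\E H(q_k)\ge H(X|Y)$, while \eqref{A1} gives $\E[q_k|Y_k]=\eta(Y_k)$. By strict concavity of entropy, $q_k=\eta(Y_k)$ almost surely.

Let $\mathcal{Q}$ be the polytope of pmfs $\nu$ on $\cY^n$ whose coordinate marginals $\nu_i$ satisfy $\eta(\nu_i)\in\cS$ for all $i$. For $\nu\in\mathcal{Q}$, define
\[
\Phi(\nu)=\min\Big\{\sum_v\alpha_vH(v):\ \alpha\ge0,\ \sum_v\alpha_vv=\nu\Big\},
\]
where $v$ ranges over the vertices of $\mathcal{Q}$. The function $\Phi$ is convex and piecewise linear, and $\Phi\le H$ by concavity of entropy.

Take $n$ independent copies $(Y_k^i)_k$ of the scheme, and put $\nu=\sum_k\mu_k\pt_{(Y_k^1,\dots,Y_k^n)}$. Then $\nu\in\mathcal{Q}$ almost surely, $\E\nu=P_Y^n$, and $H(\nu)\le H(\mu)$. Jensen's inequality gives $\Phi(P_Y^n)\le H(\mu)$. The linear program that defines $\Phi(P_Y^n)$ has $|\cY|^n$ equality constraints, so it has an optimal solution with at most $|\cY|^n=M_n$ positive weights. Let the encoder ignore $x^n$ and send $v$ with probability $\alpha_vv(y^n)/P_Y^n(y^n)$. Given this signal, $Y^n$ has law $v$ and $X_i$ has law $\eta(v_i)\in\cS$. Thus $L_n\le H(\mu)$, and so $L_n\le\Lambda(R)$ for every $n$.

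\emph{Step 4: the two terms separately.}
A Stackelberg encoder in case (i) satisfies $H(Y^n|Z)+\rho\ell(Z)=\Lambda(R)+o(1)$. Step 1 with weight $\rho/2$ gives $H(Y^n|Z)+\frac\rho2\ell(Z)\ge\Lambda(R)-o(1)$. Hence $\ell(Z)\to0$ and $H(Y^n|Z)\to\Lambda(R)$. Together with Lemma~\ref{lem:char}, this proves (i).

\emph{Step 5: $R<H(Y)$.}
The payoff is at most $\log M_n+\rho nD_0$. For the lower bound we use standard random binning. Let the values $f(y^n)$ be independent and uniform on $[M_n]$, and fix $R'\in(R,H(Y))$. The set $B=\{y^n:P_Y^n(y^n)>2^{-nR'}\}$ has exponentially small probability. For any function $\psi$ with $0\le\psi\le P_Y^n$, a variance bound outside $B$ gives
\[
\E\sum_z\Big|\sum_{y^n:f(y^n)=z}\psi(y^n)-\frac1{M_n}\sum_{y^n}\psi(y^n)\Big|\le\sqrt{M_n2^{-nR'}}+2P_Y^n(B).
\]
Apply this to $\psi(y^n)=P_Y^n(y^n)P(x|y_i)$, and sum over $i$ and $x$. For some $f$, the signal $Z=f(Y^n)$ then makes the law of every $(X_i,Z)$ exponentially close to the product of $P_X$ and the uniform law. Hence $\ell(Z)\to0$ and $I(Y^n;Z)=H(Z)=\log M_n-o(1)$.

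\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

Take $x^*=0$, and identify $q_k$ with the probability that it assigns to $1$. Then \eqref{A2} reads $\sum_k\mu_kq_k\le\frac12$. We use the following fact:
\begin{equation}\label{eq:atom}
\text{if }w\ge\tfrac12\text{ and }\max_k\mu_k\le w,\text{ then }H(\mu)\ge h(w).
\end{equation}
Indeed, $H(\mu)\ge1$ if $\max_k\mu_k\le\frac12$, and $H(\mu)\ge h(\max_k\mu_k)\ge h(w)$ otherwise.

(i) The value $w=\frac12$ satisfies \eqref{eq:w}, so $w^*$ is well defined. If $w^*=1$, then $\Delta=0$ and the claim follows from Lemma~\ref{lem:Lambda}. Assume that $w^*<1$. Since
\[
\min\{1-w,\tfrac12-w\beta\}=\tfrac12-w\beta-\big(w(1-\beta)-\tfrac12\big)_+,
\]
conditions \eqref{eq:w} are equivalent to the existence of a function $r$ on $\cY$ with
\begin{equation}\label{eq:r}
0\le r(y)\le\min\{1-w,\tfrac12-w\beta(y)\},\qquad\E r(Y)=(1-w)\pi.
\end{equation}
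Suppose that an admissible scheme has a weight $\mu_1=w>\frac12$. By \eqref{A1} and \eqref{A2}, the function $r(y)=\E[\sum_{k\ne1}\mu_kq_k|Y_1=y]$ satisfies \eqref{eq:r}. Hence $w\le w^*$, and \eqref{eq:atom} gives $\Lambda(R)\ge h(w^*)$ at every rate.

Conversely, let $w=w^*$, take $r$ as in \eqref{eq:r}, and set $\mu=(w,1-w)$. Draw $Y_1$ from $P_Y$. Draw a bit $X_2$ with $\Pr\{X_2=1|Y_1\}=r(Y_1)/(1-w)$, so that $X_2$ has law $P_X$. Then draw $Y_2$ from $P_{Y|X}(\cdot|X_2)$. Define
\[
q_2=X_2,\qquad U=\frac{1/2-(1-w)X_2}{w}\in[0,1],\qquad q_1=U\,\frac{\beta(Y_1)}{\E[U|Y_1]},
\]
with $0/0=0$. By \eqref{eq:r}, $\E[U|Y_1]=(\frac12-r(Y_1))/w\ge\beta(Y_1)$. Hence $0\le q_1\le U$ and $\E[q_1|Y_1]=\beta(Y_1)$, so \eqref{A1} and \eqref{A2} hold. Condition \eqref{A3} is automatic if $R\ge H(X,Y)$. If $R\ge2H(Y)$, replace $W$ by $(Y_1,Y_2)$ in Definition~\ref{def:decoy}. This cannot decrease $D(X_K|W)$, and it gives $I(X_k,Y_k;W)\le H(Y_1,Y_2)\le2H(Y)$. In both cases $\Lambda(R)\le h(w^*)$. When $\pi=\frac12$, the second condition in \eqref{eq:w} says that $w(1-\beta(y))\le\frac12$ for all $y$, which gives the stated special case.

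(ii) The inequality $\tau\ge\frac12$ is equivalent to $\pi\le\frac12$. As in Step 3 of Appendix~\ref{app:main}, admissibility at the rate $1=H(Y)$ forces $q_k=\beta(Y_k)$. Then \eqref{A2} becomes $\sum_k\mu_kY_k\le\tau$. Each $Y_k$ equals $1$ with positive probability, so every $\mu_k$ is at most $\tau$, and \eqref{eq:atom} gives $\Lambda(1)\ge h(\tau)$. The scheme with $\mu=(\tau,1-\tau)$ and $Y_2=1-Y_1$ attains this bound. Under the stated encoder, $Y^n$ equals $Z$ or its complement, with conditional probabilities $\tau$ and $1-\tau$. Thus $H(Y^n|Z)=h(\tau)$, and $\Pr\{Y_i=1|Z\}\le\tau$ gives $\ell(Z)=0$.

\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

(i) Fix a Nash equilibrium. Group the signals of positive probability into classes according to the posterior $P_{Y^n|Z=z}$. Let $m\le M$ be the number of classes, and let $C\in[m]$ be the class of $Z$. Then $P_{Y^n|Z}=P_{Y^n|C}$. By Lemma~\ref{lem:char}, the encoder's payoff is
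\begin{equation}\label{eq:eqpay}
J^e=I(Y^n;C)+\rho\big(nD_0-\ell(Z)\big).
\end{equation}
The same lemma gives $I(Y^n;Z|\hat Y)=0$. Hence, whenever $(z,\hat y)$ has positive probability,
\[
P_{Y^n|Z=z}=P_{Y^n|Z=z,\hat Y=\hat y}=P_{Y^n|\hat Y=\hat y}.
\]
Choose a signal $z_u$ from each class $u$. It follows that the pmfs $\delta(\cdot|z_u)$, $u\in[m]$, have disjoint supports.

Let $f_0$ attain $H_m^*$. For $j\in[m]$, consider the deviation that sends $z_{f_0(Y^n)+j}$, with addition modulo $m$. Since the supports are disjoint, each of these deviations has $I(Y^n;\hat Y)=H_m^*$. If $j$ is drawn uniformly, the transmitted signal is independent of the source. The average over $j$ of the distortions is therefore at least $nD_0$. No deviation is profitable, so
\begin{equation}\label{eq:dev}
J^e\ge H_m^*+\rho nD_0.
\end{equation}

Next, let $F:\cY^n\to[m]$ be a random map, independent of $Y^n$, whose values $F(y^n)$ are independent with laws $P_{C|Y^n=y^n}$. Put $C'=F(Y^n)$. Then $(Y^n,C')$ has the law of $(Y^n,C)$, and
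\begin{equation}\label{eq:F}
I(Y^n;C)+I(Y^n;F|C')=I(Y^n;C'|F)=H(C'|F)\le H_m^*.
\end{equation}
Combining \eqref{eq:eqpay}--\eqref{eq:F} gives $\ell(Z)=0$, $I(Y^n;C)=H_m^*$ and $I(Y^n;F|C')=0$.

Let $A_u$ be the support of $P_{Y^n|C=u}$. Given $(F,C')=(f,u)$, the support of $Y^n$ is $f^{-1}(u)$. Since $I(Y^n;F|C')=0$, every possible value $f$ of $F$ thus has $f^{-1}(u)\in\{\emptyset,A_u\}$ for all $u$. Suppose that some $y^n$ leads to two classes $u\ne u'$ with positive probability. Then $F$ has possible values $f$ and $f'$ that differ only at $y^n$, with $f(y^n)=u$ and $f'(y^n)=u'$. We get $f^{-1}(u)=A_u$, and its proper subset $f'^{-1}(u)=A_u\setminus\{y^n\}$ must be empty. So $A_u=\{y^n\}$, and likewise $A_{u'}=\{y^n\}$. The two classes then have the same posterior, which is a contradiction.

Hence $C=f(Y^n)$ for a surjection $f$. This map is balanced, because $H(C)=I(Y^n;C)=H_m^*$. It is safe, because $C$ is a function of $Z$ and so $\ell(C)\le\ell(Z)=0$. The payoffs follow from Lemma~\ref{lem:char}.

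(ii) Let $Z=f(Y^n)$, $\hat Y=\min\{Z,m\}$ and $\hat X^n=(x^*,\dots,x^*)$. Since $f$ is safe, Lemma~\ref{lem:char} shows that this decoder is a best response. Against it, every encoder obtains the distortion $nD_0$. Since $\hat Y$ takes values in $[m]$, the argument for \eqref{eq:F} shows that every encoder has $I(Y^n;\hat Y)\le H_m^*$. The balanced map $f$ attains this bound.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

In this appendix, $\Pr$ refers to the law of $Y^n$. Let $f$ attain $H_m^*$, and call its preimages cells. For distinct cells $A,B$ and any $y^n\in A$,
\begin{equation}\label{eq:exchange}
\Pr(A)-\Pr(y^n)\le\Pr(B).
\end{equation}
Otherwise, moving $y^n$ to $B$ would put both masses strictly between $\Pr(B)$ and $\Pr(A)$, and would increase the entropy. Note also that a safe map has no singleton cell whose sequence contains a revealing letter.

(i) Let $s$ consist of one revealing letter followed by $n-1$ most likely letters, so that $\Pr(s)\ge p_{\min}p_{\max}^{n-1}$. If $f$ is balanced and safe, the cell $A$ of $s$ contains another sequence. Then $\Pr(A)>\Pr(s)$, and \eqref{eq:exchange} shows that every other cell has mass at least $\Pr(s)$. Hence $m\Pr(s)<1$ and $H_m^*\le\log m<-\log\Pr(s)$. Theorem~\ref{thm:nash} gives the bound on $N_n$. The comparison of payoffs follows from Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:Lambda}(i).

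(ii) Fix $0<R_1<R_2<\min\{H_\infty,E^*\}$, put $m=\lceil2^{nR_1}\rceil$, and let $f$ attain $H_m^*$. By \eqref{eq:exchange}, any two cell masses differ by at most $p_{\max}^n=o(1/m)$. For large $n$, all masses therefore lie in $[1/(2m),2/m]$. In particular, $f$ is surjective and $H_m^*\ge\log m-1$.

The set $\mathcal{K}=\{\nu:D_{\rm KL}(\nu\|P_Y)\le R_2\}$ is compact and convex, and $x^*$ is the unique mode of $\eta(\nu)$ throughout $\mathcal{K}$. So there is $\zeta>0$ such that $\eta(\nu)\in\cS$ for every pmf $\nu$ within sup-distance $2\zeta$ of $\mathcal{K}$. By the method of types \cite[Ch.~11]{CT}, the sequences whose empirical pmf is outside $\mathcal{K}$ have total probability at most $(n+1)^{|\cY|}2^{-nR_2}=o(1/m)$. Thus, for large $n$ and every cell $A$, the conditional mean $\nu_A$ of the empirical pmf given $A$ is within $\zeta$ of $\mathcal{K}$.

We now use a device from \cite{SC12}: permute the sequences of each type class uniformly at random, independently across classes. The cell masses and the pmfs $\nu_A$ do not change, so the map remains balanced. For a cell $A$, a coordinate $i$ and a letter $y$, the quantity $\Pr\{Y_i=y|A\}$ is now a weighted sum of indicators with mean $\nu_A(y)$. The weights sum to one, and each is at most $\omega=2mp_{\max}^n$. Within a type class, the weights are equal and the indicators are sampled without replacement. By \cite[Thm.~4]{Hoeffding}, the moment generating function of such a sum is at most that for sampling with replacement. Hoeffding's bound therefore shows that a deviation larger than $\zeta$ has probability at most $2\exp(-2\zeta^2/\omega)$.

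Since $\omega$ is exponentially small in $n$, a union bound over the $mn|\cY|$ triples $(A,i,y)$ yields permutations with no such deviation. The resulting map is safe. Theorem~\ref{thm:nash}(ii) gives $N_n\ge nR_1-1$ for large $n$, and we let $R_1$ increase to $\min\{H_\infty,E^*\}$.

(iii) Pair every sequence with its bitwise complement. This map has $2^{n-1}$ equally likely cells, so it is balanced. Given any cell, each $Y_i$ is still a fair bit, so the map is safe. Thus $N_n\ge n-1$. Now let $f$ be balanced with $m>2^{n-1}$. By \eqref{eq:exchange}, its cells have size one or two, so there are $2m-2^n\ge2$ singletons. At most one binary sequence contains no revealing letter, so $f$ is not safe. Hence $N_n=n-1$. The last assertion follows from Theorems~\ref{thm:main}(i) and~\ref{thm:closed}(ii).

\begin{thebibliography}{18}

\bibitem{CS} V.~P. Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, pp. 1431--1451, 1982.

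\bibitem{KG} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, no.~6, pp. 2590--2615, 2011.

\bibitem{LT} M.~Le~Treust and T.~Tomala, ``Persuasion with limited communication capacity,'' \emph{Journal of Economic Theory}, vol.~184, p. 104940, 2019.

\bibitem{KGY26} E.~Kaz{\i}kl{\i}, S.~Gezici, and S.~Y\"uksel, ``Truth revelation, information hiding, or misinformation: Characterization of equilibrium outcomes in signaling games,'' arXiv:2609.05489, 2026.

\bibitem{FN} F.~Farokhi and G.~Nair, ``Privacy-constrained communication,'' \emph{IFAC-PapersOnLine}, vol.~49, no.~22, pp. 43--48, 2016.

\bibitem{KGY22} E.~Kaz{\i}kl{\i}, S.~Gezici, and S.~Y\"uksel, ``Quadratic privacy-signaling games and the MMSE information bottleneck problem for Gaussian sources,'' \emph{IEEE Transactions on Information Theory}, vol.~68, 2022, arXiv:2005.05743.

\bibitem{ADAL} S.~Asoodeh, M.~Diaz, F.~Alajaji, and T.~Linder, ``Estimation efficiency under privacy constraints,'' \emph{IEEE Transactions on Information Theory}, vol.~65, 2019, arXiv:1707.02409.

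\bibitem{SSS} P.~A. Stavrou, S.~Sar{\i}ta\c{s}, and M.~Skoglund, ``Privacy signaling games with binary alphabets,'' in \emph{European Control Conference (ECC)}, 2022, pp. 1268--1273, arXiv:2111.05947.

\bibitem{SC12} C.~Schieler and P.~Cuff, ``Secrecy is cheap if the adversary must reconstruct,'' in \emph{IEEE International Symposium on Information Theory (ISIT)}, 2012, arXiv:1205.3853.

\bibitem{SC14} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Transactions on Information Theory}, vol.~60, 2014, arXiv:1305.3905.

\bibitem{RRG} B.~Rassouli, F.~E. Rosas, and D.~G\"und\"uz, ``Data disclosure under perfect sample privacy,'' \emph{IEEE Transactions on Information Forensics and Security}, vol.~15, 2020, arXiv:1904.01711.

\bibitem{CGV} F.~Cicalese, L.~Gargano, and U.~Vaccaro, ``Bounds on the entropy of a function of a random variable and their applications,'' \emph{IEEE Transactions on Information Theory}, vol.~64, 2018, arXiv:1712.07906.

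\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Annals of Mathematical Statistics}, vol.~20, pp. 333--354, 1949.

\bibitem{DDGV} I.~Daubechies, R.~A. DeVore, C.~S. G\"unt\"urk, and V.~A. Vaishampayan, ``A/D conversion with imperfect quantizers,'' \emph{IEEE Transactions on Information Theory}, vol.~52, no.~3, pp. 874--885, 2006.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Transactions on Information Theory}, vol.~21, no.~2, pp. 163--179, 1975.

\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Transactions on Information Theory}, vol.~59, no.~11, pp. 7071--7096, 2013.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp. 13--30, 1963.

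\end{thebibliography}

\end{document}
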